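\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Balanced Encoding Approach for Change Point Detection\\ with Optimal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We study the estimation of $k$ change points in a multivariate time series with unknown distributions, after an adversary who sees the series has replaced an unknown number $m$ of its entries. The observations are encoded into Bernoulli sequences, and each change point is placed where the lack of fit on its left equals the lack of fit on its right. The error is at most $(1+\delta)m/\kappa+O_P(1)$ for every $\delta>0$, where $\kappa$ is the total variation size of the change. This holds until $m$ is, to first order, large enough to erase a change point. Both the constant in the error and the breakdown point are optimal for every choice of the distributions. We also give a finite-sample bound for any number and spacing of change points, together with control of false discoveries. When $k$ is unknown, the tolerable corruption is exactly halved. For dependent series, the optimal error has the same form with Ornstein's $\bar d$-distance in place of total variation.

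\section{Introduction}

Nonparametric change-point analysis divides a time series into homogeneous stretches without a model for the law on each stretch. Recorded series often contain entries that follow none of these laws, and such entries may be concentrated near a change. A stable method should therefore come with a bound on how far its estimates can move when part of the data is wrong.

For clean data the theory is well developed. Carlstein (1988) and D\"umbgen (1991) treated a single change, and the latter obtained bounded error. Garreau and Arlot (2018) analyzed kernel segmentation. Padilla et al.\ (2021, 2022) obtained nearly minimax rates for multiple distributional changes, and Verzelen et al.\ (2023) obtained optimal rates for changes in mean. Dependent series were studied by Ben Hariz et al.\ (2007), Khaleghi and Ryabko (2016) and Madrid Padilla et al.\ (2023). Hore and Ramdas (2026) gave distribution-free confidence sets.

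Less is known for corrupted data. Fearnhead and Rigaill (2019) used bounded losses against outliers. The closest work we know is that of Li and Yu (2021), who found nearly minimax rates for changes in a univariate mean under time-varying Huber contamination. There the corrupted positions are random and the constants are not sharp. General principles do not supply sharp constants either. The guarantee for minimum distance estimation loses a factor of two (Donoho and Liu, 1988), and generic adaptation to the amount of corruption also costs a constant factor (Jain et al., 2022).

Our starting point is the encoding approach of Wang and Hsieh (2021). Their Theorem~2 concerns $N$ independent observations with $k$ change points at fixed fractions of the series. It states that an aggregated estimator has error $o_P(N)$, provided that the estimators on the individual Bernoulli sequences are consistent. We keep the encoding, change the aggregation, and remove this proviso. Let $\kappa_i$ be the total variation size of the $i$-th change, let $\Delta_i$ be the length of the shorter adjacent segment, and put $b=\min_i\kappa_i\Delta_i$. Our main result, Theorem~\ref{thm:main}, is that for every $\delta\in(0,1)$ and all replacements of $m$ observations,
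\begin{equation}\label{eq:main}
|\hat\tau_i-\tau_i|\le(1+\delta)\frac{m}{\kappa_i}+O_P(1)\qquad\text{whenever } m\le(1-\delta)b .
\end{equation}
The estimator is given only $k$. Its error is thus bounded on clean data, and it remains consistent under any $o(N)$ replacements. Theorem~\ref{thm:lower} shows that $m/\kappa_i$ cannot be improved even if $m$ and all the distributions are known, and that every consistent estimator breaks down beyond $b$. To our knowledge, no earlier nonparametric change-point procedure has been shown to attain either limit.

Several ingredients are borrowed. The window contrasts are moving sums (Eichinger and Kirch, 2018). Our use of multiscale thresholds to count changes and certify intervals follows Frick et al.\ (2014) and Fryzlewicz (2024). The replacement model is that of Donoho and Huber (1983), and balancing two one-sided statistics to obtain an exactly minimax robust estimate goes back to Huber (1968). The new elements are the balancing of two segmentation costs and Lemma~\ref{lem:cuts}, which preserves the exact constants for any number of changes.

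Section~2 explains the idea on a Bernoulli sequence. Section~3 defines the estimator and proves the upper and lower bounds. Section~4 deals with unknown $k$ and false discoveries, and Section~5 with dependent observations.

\section{Sequence of Bernoulli variables}

\subsection{Background}

Consider a noiseless sequence of $\tau$ zeros followed by a long run of ones. Replacing $m$ entries can turn it into
\[
\underbrace{0\cdots0}_{\tau}\ \underbrace{1\cdots1}_{m-1}\ \underbrace{0\cdots0}_{m}\ 1\cdots1 .
\]
The step function with the fewest mismatches now jumps at $\tau+2m-1$. Minimizing the total misfit has made an error of nearly $2m$. At $\tau+m$, on the other hand, the number of ones to the left equals the number of zeros to the right, and the error is only $m$. This suggests equalizing the misfits on the two sides.

With $k$ change points, we assess a candidate $t$ for the $i$-th one by allowing $i-1$ cuts on its left and $k-i$ cuts on its right. If $t$ is too large, the left side has too few cuts. We need to know precisely how much misfit this causes.

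\subsection{Segmentation with Too Few Cuts}

Intervals are sets of integers. The \emph{window} $(s,h)$, with $h\ge1$, is the interval $(s-h,s+h]$. Its halves are $(s-h,s]$ and $(s,s+h]$.

\begin{lemma}\label{lem:cuts}
Let $u_0<\dots<u_{q+1}$ be integers, $q\ge1$, and let $g_l=\min(u_l-u_{l-1},u_{l+1}-u_l)$. Partition $(u_0,u_{q+1}]$ into at most $q$ intervals. Then there are a set $\mathcal L\subset\{1,\dots,q\}$ with one or two elements and integers $1\le h_l\le g_l$ such that the windows $(u_l,h_l)$, $l\in\mathcal L$, are contained in distinct pieces of the partition and
\[
\sum_{l\in\mathcal L}h_l/g_l\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\nu_n$ be the number of cuts in $[u_n,u_{n+1})$, for $0\le n\le q$. There are at most $q-1$ cuts, so $\sum_n(\nu_n-1)\le-2$. If an entry $\nu_l\ge2$ lay between every two successive zero entries, this sum would be at least $-1$. Hence there are $n<n'$ with $\nu_n=\nu_{n'}=0$ and $\nu_l=1$ for $n<l<n'$.

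For $n<l<n'$ let $v_l$ be the cut in $[u_l,u_{l+1})$, and put $v_n=u_n$ and $v_{n'}=u_{n'+1}$. The intervals $(v_{l-1},v_l]$, $n<l\le n'$, lie in distinct pieces. Set
\[
x_l=\frac{v_l-u_l}{u_{l+1}-u_l},\qquad h_l=\min(u_l-v_{l-1},v_l-u_l),\qquad y_l=\min(1-x_{l-1},x_l).
\]
Then $x_n=0$, $x_{n'}=1$, and $y_l\le h_l/g_l\le1$ for $n<l\le n'$. Indices with $h_l=0$ can be dropped, so it suffices to find one or two $y_l$ with sum at least one.

There is an index $l$ with $x_{l-1}<1/2\le x_l$, and any such index has $y_l\ge1/2$. If there are two of them, we are done. If there is only one, the sequence $x$ is below $1/2$ before $l$ and at least $1/2$ from $l$ on. When $y_l=1-x_{l-1}$, either $l-1=n$ and $y_l=1$, or $y_{l-1}=x_{l-1}$. When $y_l=x_l$, either $l=n'$ and $y_l=1$, or $y_{l+1}=1-x_l$. Each case gives a sum equal to one.
\end{proof}

\section{Multiple change points in multivariate time series}

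\subsection{Encoding the observations}

Let $X_1,\dots,X_N\in\mathbb R^p$ be independent, and let $0=\tau_0<\tau_1<\dots<\tau_{k+1}=N$. On the segment $(\tau_i,\tau_{i+1}]$ the observations have law $F_i$, and $F_{i-1}\ne F_i$. For $1\le i\le k$ define
\[
\kappa_i=\sup_B|F_{i-1}(B)-F_i(B)|,\qquad \Delta_i=\min(\tau_i-\tau_{i-1},\tau_{i+1}-\tau_i),
\]
and let $b=\min_i\kappa_i\Delta_i$. We observe a series $Y$ that may depend on $X$ in any way. The number of positions at which they differ is $d_H(X,Y)$.

As in Wang and Hsieh (2021), a Borel set $B^{(j)}$ encodes the series into the Bernoulli sequence $\mathbf 1\{Y_t\in B^{(j)}\}$. We use countably many sets, with weights $w_j>0$ such that $\sum_jw_j\le1$. Write
\[
c_{ij}=|F_{i-1}(B^{(j)})-F_i(B^{(j)})| .
\]
Our default is the \emph{dyadic encoding}. Its cells of level $n\ge1$ are the dyadic cubes of side $2^{-n}$ in $[-n,n)^p$ and the complement of that box. If there are $V_n$ such cells, every union of them is used as a set $B^{(j)}$, with weight $2^{-n-V_n}$. These sets form an algebra that generates the Borel sets, so
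\begin{equation}\label{eq:tv}
\sup_jc_{ij}=\kappa_i .
\end{equation}

\subsection{Detection by Balancing}

Let $T_j(I)$ be the number of ones of the $j$-th sequence in the interval $I$. For a window in $(0,N]$ define
\[
U_j(s,h)=T_j((s-h,s])-T_j((s,s+h]).
\]
The \emph{reach} of the window from a point $t$ is $r=|s-t|+h$. Given thresholds $z_j(h,r)\ge0$, the cost of an interval is
\[
C_t(I)=\sup_j\ \max_{(s-h,s+h]\subset I}\big(|U_j(s,h)|-z_j(h,|s-t|+h)\big)_+ .
\]
It is zero if $I$ contains no window. The score of a partition is the sum of the two largest costs of its pieces, or the single cost if there is one piece. Let $H^q_t(I)$ be the smallest score of a partition of $I$ into at most $q+1$ intervals, with $H^q_t(\emptyset)=0$.

\medskip
\noindent\rule{\linewidth}{0.8pt}\\
\textbf{Algorithm 1}\\
Input: the series $Y$ and the number $k$. For $i=1,\dots,k$:
\begin{enumerate}
\item Compute $D_i(t)=H_t^{i-1}((0,t])-H_t^{k-i}((t,N])$ for $t=0,\dots,N$.
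\item Output $\hat\tau_i=\min\{t:D_i(t)\ge0\}$.
\end{enumerate}
\noindent\rule{\linewidth}{0.8pt}
\medskip

The output exists because $D_i(N)\ge0$. We use two choices of thresholds:
\begin{align}
z_j(h,r)&=\sqrt{h\Lambda_j},\qquad \Lambda_j=\log\frac{N^2}{\alpha w_j},\quad \alpha\in(0,1),\label{eq:z1}\\
z_j(h,r)&=r^{2/3}\sqrt{1+\log(1/w_j)}.\label{eq:z2}
\end{align}
The first accommodates short segments. The second removes $\log N$ from the error.

With the dyadic encoding the running time is polynomial in $N$. At one level, $\max_j|U_j(s,h)|$ is half the $\ell_1$ distance between the cell counts of the two halves. Levels with $V_n\ge2N$ have thresholds of at least $h$ and can be omitted. The score of a partition equals $\min_{\theta\ge0}\{2\theta+\sum_I(C_t(I)-\theta)_+\}$, and the minimum is attained at zero or at one of $O(N^2)$ interval costs. For each such $\theta$, dynamic programming finds the best partition.

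Where needed, we show the series from which a statistic is computed as an extra argument.

\begin{lemma}\label{lem:lip}
If $X$ and $Y$ differ at $n$ positions of $I$, then each of $C_t(I)$ and $H^q_t(I)$ differs by at most $n$ between the two series. In particular,
\[
|D_i(t;Y)-D_i(t;X)|\le d_H(X,Y).
\]
\end{lemma}

\begin{proof}
A replaced entry lies in at most one half of a window, so it changes each $U_j(s,h)$ by at most one. It therefore changes the cost of an interval containing it by at most one, and leaves the cost of other intervals unchanged. In a partition only one piece is affected, so the score changes by at most one, and so does the smallest score. Finally, the entry affects only one of the two terms of $D_i(t)$.
\end{proof}

\subsection{Consistency}

By Lemma~\ref{lem:lip}, it is enough to bound $D_i$ on the clean series. We begin with a finite-sample statement, valid for any encoding and any $k$. For $m\ge0$ and $\epsilon\in(0,1)$, let $d_i(m,\epsilon)$ be the smallest integer $d$ such that, for some $j$,
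\begin{equation}\label{eq:d}
(1-\epsilon)\,c_{ij}\,d>m\qquad\text{and}\qquad\epsilon^2c_{ij}^2\,d\ge8\Lambda_j .
\end{equation}
It is infinite if there is no such $d$.

\begin{theorem}\label{thm:finite}
Use the thresholds \eqref{eq:z1}. On an event of probability at least $1-\alpha$, the following holds for all $m$, all $\epsilon$ and all $Y$ with $d_H(X,Y)\le m$. If $d_l(m,\epsilon)\le\Delta_l$ for every $l$, then
\[
|\hat\tau_i-\tau_i|\le d_i(m,\epsilon),\qquad i=1,\dots,k.
\]
\end{theorem}

\begin{proof}
On the clean series, $U_j(s,h)$ is a sum of $2h$ independent variables of range one. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
P\big(|U_j(s,h)-\E U_j(s,h)|>z\big)\le2e^{-z^2/h}.
\end{equation}
There are at most $N^2/4$ windows. Hence the event $\mathcal E$ on which $|U_j-\E U_j|\le\sqrt{h\Lambda_j}$ for all $j$ and all windows has probability at least $1-\alpha$. We work on $\mathcal E$. Every interval inside a segment then has clean cost zero.

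Write $d_l=d_l(m,\epsilon)$, choose $j_l$ satisfying \eqref{eq:d} for $d_l$, and put $c_l=c_{lj_l}$. Let $t\ge\tau_i+d_i$. Cutting $(t,N]$ at the true change points shows that $H_t^{k-i}((t,N];X)=0$.

Now take any partition of $(0,t]$ into at most $i$ intervals. Restrict it to $(0,\tau_i+d_i]$ and apply Lemma~\ref{lem:cuts} to the points $\tau_0,\dots,\tau_i,\tau_i+d_i$. Here $g_l=\Delta_l$ for $l<i$ and $g_i=d_i$. Thus $g_l\ge d_l$, and \eqref{eq:d} yields
\[
\Lambda_{j_l}\le\epsilon^2c_l^2g_l/8,\qquad\beta:=\min_{l\le i}c_lg_l>m/(1-\epsilon).
\]
Put $\theta_l=h_l/g_l$. Since $|\E U_{j_l}(\tau_l,h_l)|=c_lh_l$, the piece containing the window $(\tau_l,h_l)$ has clean cost at least
\[
c_lh_l-2\sqrt{h_l\Lambda_{j_l}}\ \ge\ c_lg_l\big(\theta_l-\epsilon\sqrt{\theta_l/2}\big).
\]
Costs are nonnegative, so this lower bound remains valid with $\beta$ in place of $c_lg_l$. Let $\sigma=\sum_{l\in\mathcal L}\theta_l\ge1$. Because $|\mathcal L|\le2$, we have $\sum_{l\in\mathcal L}\sqrt{\theta_l/2}\le\sqrt\sigma$. The score is therefore at least $\beta(\sigma-\epsilon\sqrt\sigma)\ge(1-\epsilon)\beta$. This proves
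\begin{equation}\label{eq:signal}
H_t^{i-1}((0,t];X)>m\qquad\text{for all }t\ge\tau_i+d_i(m,\epsilon).
\end{equation}
By Lemma~\ref{lem:lip}, $D_i(t;Y)>0$ for these $t$. Reversing time gives $D_i(t;Y)<0$ for all $t\le\tau_i-d_i$. Hence $\tau_i-d_i<\hat\tau_i\le\tau_i+d_i$.
\end{proof}

For example, let the laws belong to a fixed finite collection, let $k$ grow freely, and use the dyadic encoding with $\alpha=1/N$. Given $\delta\in(0,1)$, choose $\epsilon$ with $(1-\epsilon)^2\ge1/(1+\delta)$, and use \eqref{eq:tv} to choose sets with $c_{ij}\ge(1-\epsilon)\kappa_i$. For a constant $K$ depending only on $\delta$ and the collection, the theorem gives
\[
|\hat\tau_i-\tau_i|\le1+\max\{(1+\delta)m/\kappa_i,\ K\log N\}
\]
whenever $m\le(1-\delta)b$ and $\min_l\Delta_l\ge K\log N$. In the asymptotic setting of Wang and Hsieh (2021), the logarithm can be removed.

\begin{theorem}\label{thm:main}
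Let $k$ and $F_0,\dots,F_k$ be fixed, and suppose that $\min_l\Delta_l\ge\lambda N$ for some unknown $\lambda>0$. Use the dyadic encoding and the thresholds \eqref{eq:z2}. For every $\delta\in(0,1)$ there are random variables $R_N=O_P(1)$, functions of the clean series, such that every $Y$ with $m=d_H(X,Y)\le(1-\delta)b$ satisfies
\[
|\hat\tau_i-\tau_i|\le(1+\delta)\frac m{\kappa_i}+R_N,\qquad i=1,\dots,k.
\]
\end{theorem}

\begin{proof}
Write $z_j(r)$ for the thresholds. All statistics refer to the clean series until the last step. Apart from Lemmas~\ref{lem:cuts} and~\ref{lem:lip} and the bound $|U_j(s,h)|\le h$, the proof uses three facts.
\begin{enumerate}
\item[(C1)] $z_j(r)$ is nondecreasing in $r$, and $z_j(r)/r$ decreases to zero.
\item[(C2)] $\E U_j=0$ on windows inside a segment. For each $l$ and $\epsilon>0$ there are $j_l$ and $A_l$, not depending on $N$, with $|\E U_{j_l}(\tau_l,h)|\ge(1-\epsilon)\kappa_lh-A_l$ for all $h\le\Delta_l$.
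\item[(C3)] For each $i$ and $\epsilon>0$,
\[
W_i(\epsilon):=\sup_{j,s,h}\big(|U_j(s,h)-\E U_j(s,h)|-\epsilon z_j(|s-\tau_i|+h)\big)_+=O_P(1).
\]
\end{enumerate}
Fact (C1) is clear, and (C2) follows from \eqref{eq:tv} with $A_l=0$. For (C3), fewer than $2r$ windows have reach $r$ from $\tau_i$. Once $\epsilon^2r^{1/3}\ge1$, inequality \eqref{eq:hoef} shows that such a window gives a positive term for index $j$ with probability at most $2w_j\exp(-\epsilon^2r^{1/3})$. Windows of reach at most $r_0$ contribute at most $2r_0$. For large $r_0$, therefore,
\[
P(W_i(\epsilon)>2r_0)\le\sum_{r>r_0}4r\exp(-\epsilon^2r^{1/3}),
\]
which tends to zero as $r_0\to\infty$, uniformly in $N$.

Fix $i$ and a small $\epsilon\in(0,1/4)$, and let $W=W_i(\epsilon/2)$. Consider $t=\tau_i+d\le N$ with $d\ge1$, and put $G=\min(b,\kappa_id)$.

\emph{The right side.} Take a window inside a segment, with reach $r$ from $t$. If $r<\epsilon d$, then $|U_j|<\epsilon d$. Otherwise its reach from $\tau_i$ is at most $r+d\le2r/\epsilon$, and (C1) gives
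\[
|U_j|\le(\epsilon/2)\,z_j(2r/\epsilon)+W\le z_j(r)+W.
\]
Cutting at the true change points, we obtain
\begin{equation}\label{eq:right}
H_t^{k-i}((t,N])\le2W+2\epsilon d .
\end{equation}

\emph{The left side.} Take a partition of $(0,t]$ into at most $i$ intervals. Apply Lemma~\ref{lem:cuts}, after restriction, to the points $\tau_0,\dots,\tau_i,\tau_i+\min(d,\Delta_i)$. We have $g_l\ge\lambda N$ for $l<i$, and $g_i\ge\lambda d$. Each window $(\tau_l,h_l)$ thus has reach at most $2g_l/\lambda$ from both $t$ and $\tau_i$. By (C1) there is a constant $A\ge0$ such that
\[
A_l+2z_{j_l}(2x/\lambda)\le\epsilon\kappa_lx+A\qquad\text{for all }x\ge1\text{ and all }l.
\]
With $\theta_l=h_l/g_l$, the piece containing this window has cost at least
\[
(1-\epsilon)\kappa_lh_l-A_l-2z_{j_l}(2g_l/\lambda)-W\ \ge\ \kappa_lg_l(\theta_l-2\epsilon)-A-W .
\]
Since $\kappa_lg_l\ge G$ and costs are nonnegative, we may replace $\kappa_lg_l$ by $G$. Summing over $\mathcal L$ gives
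\begin{equation}\label{eq:left}
H_t^{i-1}((0,t])\ge(1-4\epsilon)G-2A-2W .
\end{equation}

\emph{The balance.} Let $\kappa=\min_l\kappa_l$. As $d\le N$, we have $G\ge\lambda\kappa d$. Choose $\epsilon$ so that $4\epsilon+2\epsilon/(\lambda\kappa)\le\delta/2$, and set $R=2A+4W$. Then \eqref{eq:right}, \eqref{eq:left} and Lemma~\ref{lem:lip} give
\[
D_i(\tau_i+d;Y)\ge(1-\delta/2)\min(b,\kappa_id)-R-m .
\]
By time reversal, the same lower bound holds for $-D_i(\tau_i-d;Y)$.

Suppose $R<\delta b/2$, an event whose probability tends to one. Then $(1-\delta/2)b>m+R$. Let $d^*$ be the least integer with $(1-\delta/2)\kappa_id^*>m+R$. We have $d^*\le\Delta_i$, and the lower bound is positive for all $d\ge d^*$. Hence
\[
|\hat\tau_i-\tau_i|\le d^*\le(1+\delta)m/\kappa_i+2R/\kappa_i+1 .
\]
Take the remainder to be $2R/\kappa_i+1$ on this event and $N$ off it, and let $R_N$ be the largest of the $k$ remainders.
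\end{proof}

\subsection{Optimality}

An \emph{attack} with budget $m$ is a possibly randomized rule that turns $X$ into a series $Y$ with $d_H(X,Y)\le m$. Call an estimator \emph{consistent} if $\hat\tau_l/N\to\gamma_l$ in probability for all $l$, in every clean model with $k$ change points, fixed laws and distinct limits $\gamma_l=\lim\tau_l/N\in(0,1)$.

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:main}, let $\tau_l/N\to\gamma_l$ and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $m\to\infty$ with $m\le b$, and put $d=\lfloor(1-\delta)m/\kappa_i\rfloor$. Take any estimator of the $i$-th change point, even one that is given $m$, the laws and the other change points. In one of the two models with $\tau_i$ moved to $\tau_i\pm d$, some attack makes its error at least $d$ with probability at least $1/2-o(1)$. If its clean error in the model with $\tau_i+d$ is $o_P(m)$, then some attack on the unmoved model makes its error $d+o_P(m)$.
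\item[(b)] Let $m\ge(1+\delta)b$. There is an index $i$ with the following property. For every $x\in(0,1)\setminus\{\gamma_1,\dots,\gamma_k\}$, some attack forces every consistent estimator to have one fraction $\hat\tau_l/N$ converging to $x$ and none converging to $\gamma_i$.
\item[(c)] Let $2m\ge(1+\delta)b$. Suppose an estimator of the number of change points exceeds the true number with probability at most $\alpha$ under every model and attack. Then, under some attack on the present model, it equals $k$ with probability at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(Z_t,Z'_t)$ be independent maximal couplings of $F_{i-1}$ and $F_i$, so that $P(Z_t\ne Z_t')=\kappa_i$. For $\tau_{i-1}\le s\le\tau_{i+1}$, let $X^{(s)}$ use $Z_t$ on $(\tau_{i-1},s]$, use $Z'_t$ on $(s,\tau_{i+1}]$, and use one common independent sample on the other segments. This is a clean series with $\tau_i$ moved to $s$. By the law of large numbers,
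\begin{equation}\label{eq:couple}
d_H(X^{(s)},X^{(s')})=(\kappa_i+o_P(1))\,|s-s'|\qquad\text{as }|s-s'|\to\infty .
\end{equation}
Given $X^{(s)}$, an adversary can draw $X^{(s')}$ from its conditional law and present it whenever it is within budget.

(a) By \eqref{eq:couple}, both $X^{(\tau_i-d)}$ and $X^{(\tau_i+d)}$ can be turned into $X^{(\tau_i)}$ with probability tending to one. Any estimate computed from $X^{(\tau_i)}$ is at distance at least $d$ from one of the points $\tau_i\pm d$. For the second claim, turn $X^{(\tau_i)}$ into $X^{(\tau_i+d)}$.

(b) Choose $i$ with $\kappa_i\Delta_i/b\to1$, and let $s$ be a neighbor $\tau_{i\pm1}$ at the shorter limiting distance from $\tau_i$. Passing to $X^{(s)}$ costs $(1+o_P(1))b$ replacements. It leaves $k-1$ or $k-2$ change points, and $\tau_i$ is not among them.

Next choose a point $y$ that is not an atom of any current law. From $\lfloor xN\rfloor+1$ to the end of the current segment, replace each observation by $y$ independently with a small probability $\rho$. This creates one change point. If another is needed, repeat the step at a further fraction distinct from $x$ and all $\gamma_l$. The additional cost is at most $2\rho N+o_P(N)$, so the total is within budget with probability tending to one when $\rho$ is small. The result is a clean series with fixed laws and $k$ change points, whose limiting fractions include $x$ and exclude $\gamma_i$. Consistency gives the claim.

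(c) With $i$ and $s$ as in (b), let $s'=\lfloor(s+\tau_i)/2\rfloor$. Both $X^{(s)}$ and $X^{(\tau_i)}$ can be turned into $X^{(s')}$ with probability tending to one. The first has fewer than $k$ change points, so on $X^{(s')}$ the estimator returns $k$ with probability at most $\alpha+o(1)$.
\end{proof}

Parts (a) and (b) match the two constants in \eqref{eq:main}, for each fixed choice of the laws. To first order, then, nothing is lost by not knowing the laws or the amount of corruption, even when a positive fraction of the series has been replaced.

\section{Stability Change Point Analysis}

\subsection{The Stability Detection Method}

In this section we use the thresholds \eqref{eq:z1}. They do not depend on $t$, so we omit that subscript. The cost $C(I)$ plays the role of the vote in the stability detection of Wang and Hsieh (2021): one may select any disjoint intervals whose costs reach a level $\pi>0$. If an upper bound $m$ on the corruption is available, we also define
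\[
\hat k=\min\{q:H^q((0,N])\le m\},\qquad
\mathcal S_i=\{t:H^{i-1}((0,t])+H^{k-i}((t,N])\le m\}.
\]
The first estimates $k$. The second is a confidence set for $\tau_i$ when $k$ is given.

\subsection{Error Control}

\begin{theorem}\label{thm:control}
With probability at least $1-\alpha$, the following hold for all $m$, all $\pi>0$ and all $Y$ with $d_H(X,Y)\le m$.
\begin{enumerate}
\item[(a)] Among any disjoint intervals with $C(I)\ge\pi$, at most $m/\pi$ lie inside a segment.
\item[(b)] $\hat k\le k$, and $\tau_i\in\mathcal S_i$ for every $i$.
\item[(c)] If for some $\epsilon$ we have $d_l(2m,\epsilon)\le\Delta_l$ for all $l$, then $\hat k=k$, and every point of $\mathcal S_i$ is within $d_i(2m,\epsilon)$ of $\tau_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event $\mathcal E$ from the proof of Theorem~\ref{thm:finite}. Intervals inside a segment have clean cost zero. If they are disjoint, their observed costs sum to at most $m$ by Lemma~\ref{lem:lip}. This gives (a), and applying it to the true segments gives (b).

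For (c), use \eqref{eq:signal} with $2m$ in place of $m$, together with Lemma~\ref{lem:lip}. We obtain $H^{i-1}((0,t];Y)>m$ for $t\ge\tau_i+d_i(2m,\epsilon)$. Such $t$ are not in $\mathcal S_i$, and the other side is symmetric. The case $i=k$, $t=N$ gives $\hat k\ge k$, because $H^q$ is nonincreasing in $q$.
\end{proof}

Theorem~3 of Wang and Hsieh (2021) bounds an expected proportion of false selections. It assumes equal selection probabilities, and its proof treats the votes of different encodings as independent. Part (a) needs neither condition, and on clean data it rules out all false selections with probability $1-\alpha$. In the setting of Theorem~\ref{thm:main}, part (c) and \eqref{eq:tv} show that $k$ is recovered when $m\le(1-\delta)b/2$ and $N$ is large. By Theorem~\ref{thm:lower}(c), the threshold $b/2$ is exact.

\subsection{Contamination at Every Time Point}

Time-varying Huber contamination, as in Li and Yu (2021), can be allowed in addition to the $m$ replacements. Suppose only that the $X_t$ are independent and that the law of each is within total variation distance $\eta$ of the law of its segment, with $\eta$ known. Add $2\eta h$ to the thresholds \eqref{eq:z1}. Then Theorems~\ref{thm:finite} and~\ref{thm:control} hold with $(c_{ij}-4\eta)_+$ in place of $c_{ij}$. Indeed, $|\E U_j|\le2\eta h$ inside a segment, so clean costs there still vanish on $\mathcal E$. At $\tau_l$ we have $|\E U_j|\ge(c_{lj}-2\eta)h$, so the cost is at least $(c_{lj}-4\eta)h-2\sqrt{h\Lambda_j}$. The rest of both proofs is unchanged.

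The requirement that a change exceed $4\eta$ cannot be relaxed in general. For $\eta\le1/6$, take Bernoulli variables with means $1/2-2\eta$, $1/2$ and $1/2+2\eta$ on the three thirds of the series. They are compatible with a single change from $1/2-3\eta$ to $1/2+\eta$ at $N/3$, and also with a single change from $1/2-\eta$ to $1/2+3\eta$ at $2N/3$.

\section{Encoding Strategy for Dependent Series}

Now let segment $i$ be a stretch of a stationary process with law $P_i$, where $P_{i-1}\ne P_i$. The one-dimensional marginals may coincide, and different segments may depend on each other arbitrarily. We assume that there are unknown constants $K\ge2$ and $a\in(0,1)$ such that, for a process $Z$ with any of these laws,
\begin{equation}\label{eq:cov}
\big|\operatorname{Cov}\big(f(Z_1,\dots,Z_\ell),f(Z_{n+1},\dots,Z_{n+\ell})\big)\big|\le K^\ell n^{-a}
\end{equation}
for all $\ell,n\ge1$ and all measurable $f$ with values in $[0,1]$. Strong mixing at any polynomial rate implies \eqref{eq:cov}. The size of a change is now measured by the distance of Ornstein (1973),
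\[
\bar d(P,Q)=\inf\Pr(Z_0\ne Z'_0),
\]
where the infimum is over jointly stationary pairs with $Z\sim P$ and $Z'\sim Q$.

We encode blocks of observations. Consider all functions of the dyadic cell labels of $\ell$ consecutive observations, at any one level, that take rational values in $[0,1]$ and change by at most $1/\ell$ when one label changes. Enumerate them as $f_1,f_2,\dots$ so that their block lengths satisfy $\ell_j\le j$. Let $T_j(I)$ be the sum of $f_j$ over all blocks of length $\ell_j$ contained in $I$. An observation belongs to at most $\ell_j$ blocks, so Lemma~\ref{lem:lip} still holds. We use the thresholds
\begin{equation}\label{eq:z3}
z_j(r)=jr/\psi(r),\qquad\psi(r)=\log\log(r+16).
\end{equation}
The next lemma is a form of the classical block description of $\bar d$; see Gray et al.\ (1975).

\begin{lemma}\label{lem:dual}
For stationary $P$ and $Q$, $\sup_j|Pf_j-Qf_j|=\bar d(P,Q)$, and the infimum defining $\bar d$ is attained.
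\end{lemma}

\begin{proof}
Call the supremum $\sigma$. Every jointly stationary pair satisfies $|Pf_j-Qf_j|\le\Pr(Z_0\ne Z_0')$, so $\sigma\le\bar d$.

On a finite metric space, Kantorovich--Rubinstein duality says that the least expected distance under a coupling equals the largest difference of means of a 1-Lipschitz function. Apply this to strings of $n$ labels of level $n$, with the normalized Hamming distance. The function may be taken to have values in $[0,1]$, and these functions form a polytope with rational vertices. Hence $n$ consecutive observations from $P$ and from $Q$ can be coupled so that the expected fraction of unequal labels is at most $\sigma$.

Concatenate independent copies of this coupling and shift the origin uniformly over a block. This gives a jointly stationary pair, and the finite-dimensional laws of its components converge to those of $P$ and $Q$ as $n\to\infty$. By tightness, a subsequence converges weakly to a jointly stationary pair with laws $P$ and $Q$. For fixed $\rho>0$ and large $n$, the open set $\{(z,z'):|z|<1/\rho,\ |z-z'|>\rho\}$ contains only pairs with unequal labels. Its probability under the limit is therefore at most $\sigma$. Letting $\rho\to0$ gives $\Pr(Z_0\ne Z_0')\le\sigma$.
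\end{proof}

In particular, $\bar d(P,Q)>0$ when $P\ne Q$.

\begin{theorem}\label{thm:dep}
Assume \eqref{eq:cov}, and put $\kappa_i=\bar d(P_{i-1},P_i)$ and $b=\min_i\kappa_i\Delta_i$. Then Theorem~\ref{thm:main} holds for the block encoding with thresholds \eqref{eq:z3}. The lower bound of Theorem~\ref{thm:lower}(a) also holds, for a suitable joint law of the segments.
\end{theorem}

\begin{proof}
We verify (C1)--(C3). The first is clear. Inside a segment, the two halves of a window have the same mean. For $h\le\Delta_l$,
\[
|\E U_j(\tau_l,h)|=(h-\ell_j+1)_+\,|P_{l-1}f_j-P_lf_j|,
\]
so (C2) follows from Lemma~\ref{lem:dual}.

For (C3), let $\xi_t$ be the centered value of $f_j$ on the block starting at $t$, and let $\xi_t=0$ if that block is not contained in $(0,N]$. Put $S_j(u)=\sum_{t\le u}\xi_t-\sum_{t\le\tau_i}\xi_t$. This sum consists of at most $k+1$ stationary stretches and at most $k\ell_j$ terms that straddle a change point. By \eqref{eq:cov} and the triangle inequality in $L^2$,
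\[
\E S_j(u)^2\le K'K^{2\ell_j}|u-\tau_i|^{2-a},
\]
where $K'$ depends only on $k$ and $a$.

Suppose that a window of reach $r\in(2^{n-1},2^n]$ from $\tau_i$ has $|U_j-\E U_j|>\epsilon z_j(r)$, where $n$ is large. Put $x_n=\epsilon2^{n-1}/\psi(2^n)$. Then $jx_n<|U_j-\E U_j|\le2^{n+1}$, so $\ell_j\le j=O(\log n)$. Moreover, $U_j-\E U_j$ is a signed sum of four values $S_j(u)$ with $|u-\tau_i|\le2^n$, so one of them exceeds $x_n/4$ in absolute value. The increments of $S_j$ are bounded by one. Hence $|S_j|>x_n/8$ at one of the $O(\log n)$ points of a fixed grid of mesh $\lfloor x_n/8\rfloor$ in this range. By Chebyshev's inequality and a union bound over $j$ and the grid, the probability that such a window exists is at most $n^{O(1)}2^{-an}$, uniformly in $N$. This is summable in $n$, and windows of reach at most $r_0$ contribute at most $2r_0$ to $W_i(\epsilon)$. Thus (C3) holds.

For the lower bound, let $(Z,Z')$ attain $\bar d(P_{i-1},P_i)$. By the ergodic theorem, the frequency of $Z_t\ne Z'_t$ in either direction from the origin converges almost surely to a limit with mean $\kappa_i$. By \eqref{eq:cov}, the averages of $f_j$ along the two components converge to $P_{i-1}f_j$ and $P_if_j$. The limiting frequency is therefore at least $|P_{i-1}f_j-P_if_j|$ for every $j$. By Lemma~\ref{lem:dual} it is at least $\kappa_i$, and so it equals $\kappa_i$ almost surely. With this pair \eqref{eq:couple} holds, and the proof of Theorem~\ref{thm:lower}(a) applies unchanged.
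\end{proof}

\section*{Conclusion}

Balancing the misfit of the encoded sequences gives bounded error on clean data and, to first order, the smallest possible error under arbitrary replacements. For independent observations, change points can be located up to $b$ replacements and counted up to $b/2$, and neither number can be increased. We have not optimized the additive terms in the error or the running time, and we report no numerical experiments. It remains open whether a single estimator attains the constant $1/\bar d$ under ergodicity alone.

\end{document}
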